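# Smoothing and First Order Methods: Adapting to an Unknown Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Teboulle showed that a fast first order method, applied to a partially smoothed convex problem, finds an $\varepsilon$-optimal solution in $B=O(1/\varepsilon)$ iterations. Their bound uses smoothness constants measured in a norm fixed in advance. We give a method that is told neither the smoothness constants nor the norm in which they hold. It needs the approximation constant of the smoothing and a prox-function, with a bound on its value at a solution. For every seminorm in which the smoothness hypotheses hold, the number of oracle calls is bounded through a sequence of widths of that seminorm. The bound is $O(B)$ for the original norm and $O(B^{1/(1+\gamma)})$ when the widths decay like $k^{-\gamma}$. In the Euclidean setting, a smoothable function of $Ax$ is minimized with $O((\|A\|_F/\varepsilon)^{2/3})$ calls, without access to $A$. On a Euclidean ball, and for every seminorm, the bound is optimal up to a squared logarithm among deterministic methods, including those that know the seminorm. Only oracle calls are counted, and the work between calls is heavier than a proximal gradient step.

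**Key words.** nonsmooth convex minimization, smoothing methods, oracle complexity, level methods, space dilation, adaptivity

**AMS subject classifications.** 90C25, 90C60

## 1. Introduction.

Smoothing turns a nonsmooth convex problem into one to which fast gradient methods apply. Nesterov [16] used it to reduce the complexity of certain max-type problems from $O(1/\varepsilon^2)$ to $O(1/\varepsilon)$. Beck and Teboulle [4] removed the max-structure. They considered

$$\min_x\{g(x)+f(x)+h(x)\},$$

where $f$ has an $L_f$-Lipschitz gradient, $h$ is left unsmoothed, and $g$ is $(\alpha,\beta,K)$-smoothable. The last condition means that for each $\mu>0$ there is a convex $g_\mu$ that approximates $g$ with total error $\beta\mu$ and has a $(K+\alpha/\mu)$-Lipschitz gradient. Their main result [4, Theorem 3.1] states that a method with rate $L\Lambda/k^2$ on $L$-smooth composite problems yields an $\varepsilon$-optimal solution after

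$$B=\frac{2\sqrt{\alpha\beta\Lambda}}{\varepsilon}+\sqrt{\frac{(L_f+K)\Lambda}{\varepsilon}} \tag{1.1}$$

iterations. For the standard fast methods [1, 3, 16], $\Lambda$ is a fixed multiple of the value of a prox-function at a solution.

The constants in (1.1) charge every direction with the curvature of the worst one. If $g(x)=\varphi(Ax)$, for example, the curvature of $g_\mu$ is controlled by the seminorm $\|Ax\|_2$, yet a Euclidean method benefits only from the largest singular value of $A$. When $g_\mu$ is given by an oracle, the better seminorm is not even known.

This paper shows that it need not be known. We attach to each seminorm $p$ a nonincreasing sequence of widths $w_k(p)$, and we construct one method with the following property. For *every* seminorm $p$ in which the hypotheses of [4] hold, with $B$ computed from the constants for $p$, the number of oracle calls is at most

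$$\min\{k:\ B\,w_k(p)\le k\} \tag{1.2}$$

times a logarithmic factor. If $w_k(p)\le ak^{-\gamma}$ with $\gamma\ge0$ fixed, the count is $O(1+(aB)^{1/(1+\gamma)})$, with no logarithm. The original norm has $a=1$ and $\gamma=0$, so (1.1) is recovered up to an absolute constant, and any polynomial decay of the widths improves the exponent. The method does not use $p$, $\alpha$, $K$, or $L_f$. Unlike the scheme of [4], it does use $\Lambda$. On a Euclidean ball we also prove that (1.2), divided by a logarithm, is a lower bound for deterministic methods, whatever $p$ may be.

Earlier refinements of (1.1) improve the fast method [10], the approximation [19], or the choice of $\mu$ [22], and keep the order $1/\varepsilon$. Two other lines of work obtain better exponents and are closer to ours. The first exploits an unknown spectrum under extra structure. Liu et al. [13] treat quadratics and functions with Lipschitz Hessians. Karmarkar, O'Carroll, and Sidford [11] treat bilinear problems accessed through matrix-vector products, and obtain bounds governed by the Frobenius norm. We assume no such structure, and $p$ need not be quadratic. The second line concerns a *known* mismatch between the feasible set and the norm [6, 14, 15]. It gives, for instance, the rate $k^{-3}$ up to logarithms for Euclidean smooth functions on the $l_1$ ball, and hence $\varepsilon^{-2/3}$ after smoothing. Those methods are built for the given norm. To our knowledge, no earlier method is nearly optimal for all seminorms simultaneously.

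Several ingredients are borrowed. The outer scheme is an accelerated level method in the style of Lan [12], with the rejection of long moves used by Loginov et al. [14]. The metric is updated by dilation along gradient differences, as in Shor's $r$-algorithm [20]. The widths are a variant of the eluder dimension of Russo and Van Roy [18]. Our potential is modeled on Hadwiger's integral for the Wills functional [9], and centroids of enlarged localization sets appear in [7]. What is new is a center that tolerates the dilations, together with a test that allows a dilation only when it certifies that a width of $p$ is large.

Section 2 introduces the widths. Section 3 presents the method and the main theorem. Section 4 estimates the widths in examples, and section 5 proves the lower bounds. Two technical proofs are deferred to the appendices.

### 1.1. Notation.

The space $\mathbb E$ is finite-dimensional, with norm $\|\cdot\|$ and dual $\mathbb E^*$. Euclidean norms are written $|\cdot|$. The singular values of a linear map $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and $\|A\|_F$ is its Frobenius norm. Logarithms are natural, $\log_+t=\max\{\log t,0\}$, and $\mathbf E$ denotes expectation. The letters $C,c$ stand for positive absolute constants that may change from line to line.

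## 2. Seminorms and their widths.

Let $p$ be a seminorm on $\mathbb E$, and let

$$U_p=\{u\in\mathbb E^*:\ \langle u,x\rangle\le p(x)\text{ for all }x\in\mathbb E\}.$$

This set is compact, convex, and symmetric.

**Definition 2.1** (smoothness in a seminorm). *A continuously differentiable convex function $F$ on a convex set $X$ is $L$-smooth in $p$ if*

$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\le L\,p(x-y)^2\quad\text{for all }x,y\in X.$$

If $p$ is a norm, this holds whenever $\nabla F$ is $L$-Lipschitz on $X$ with respect to $p$.

**Definition 2.2** (widths). *The width $w_k=w_k(p)$ is the largest $\rho\ge0$ for which there are $u_1,\dots,u_k\in U_p$ and $x_1,\dots,x_k\in\mathbb E$ with $\|x_j\|=1$ and*

$$\langle u_j,x_j\rangle^2\ge\rho^2+4\sum_{i<j}\langle u_i,x_j\rangle^2,\qquad j=1,\dots,k. \tag{2.1}$$

*For $b>0$ we put*

$$n_p(b)=\min\{k\ge1:\ b\,w_k\le k\},\qquad T_p(b)=1+\sum_{i\ge0:\ 2^i\le bw_1}n_p(2^{-i}b).$$

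Thus $w_k$ is large when $U_p$ contains $k$ functionals, each of which is large in a direction where its predecessors are much smaller. Directly from the definition,

$$\max_{\|x\|=1}p(x)=w_1\ge w_2\ge\cdots,\qquad w_k(tp)=t\,w_k(p),\qquad T_{tp}(b)=T_p(tb)\quad(t>0).$$

By the Hahn–Banach theorem, restricting $p$ to a subspace does not increase its widths.

**Lemma 2.1.** (a) *$T_p$ is nondecreasing, $T_p(2b)\le3T_p(b)$, and $T_p(b)\le C\,n_p(b)\log(2+bw_1)$.*

(b) *If $w_k\le\max\{\tau,ak^{-\gamma}\}$ for all $k$, where $\tau,a,\gamma\ge0$, then*

$$T_p(b)\le1+4\tau b+4(1+\gamma)(ab)^{1/(1+\gamma)}.$$

*Proof.* (a) The function $n_p$ is nondecreasing, which gives the first and third claims. Since $w_{2k}\le w_k$, we have $n_p(2b)\le2n_p(b)$. Also $n_p(b)\le T_p(b)$, because $n_p(b)=1$ when $bw_1<1$. Hence $T_p(2b)\le T_p(b)+n_p(2b)\le3T_p(b)$.

(b) If $b'w_1\ge1$, then $m=\max\{\tau b',(ab')^{1/(1+\gamma)}\}\ge1$, and $n_p(b')\le\lceil m\rceil\le2m$. Sum over $b'=2^{-i}b$ and use $1-2^{-t}\ge t/2$ for $t\in[0,1]$. □

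The next lemma shows that gradient differences reveal elements of $U_p$. It is a form of the Baillon–Haddad theorem on convex sets; see [17] for the Hilbertian case.

**Lemma 2.2.** *Let $X$ have nonempty interior and let $F$ be $1$-smooth in $p$ on $X$. For $x,y\in X$ and $d=\nabla F(y)-\nabla F(x)$,*

$$\langle d,e\rangle^2\le\langle d,y-x\rangle\,p(e)^2\quad\text{for all }e\in\mathbb E.$$

*Proof.* By continuity we may take $x,y$ in the interior of $X$. Mollification preserves convexity and the inequality of Definition 2.1 near the segment $[x,y]$, and the mollified gradients converge. So we may assume that $F$ is $C^2$ there. Put $Q=\int_0^1\nabla^2F(x+t(y-x))\,dt$. Then $d=Q(y-x)$ and $0\le\langle Qe,e\rangle\le p(e)^2$ for all $e$. The claim follows from the Cauchy–Schwarz inequality for $Q$. □

## 3. A smoothing-based method with space dilation.

We consider the model of [4],

$$(G)\qquad H^*=\min\{H(x)\equiv g(x)+f(x)+h(x):\ x\in\mathbb E\},$$

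under the following assumptions.

- $h$ is closed, proper, and convex, with closed domain $X$, and $(G)$ has a solution $x^*$.
- $f$ is convex and continuously differentiable on $X$.
- $g$ is convex and finite on $X$. For each $\mu>0$ there is a convex, continuously differentiable $g_\mu$ with $g-\beta_1\mu\le g_\mu\le g+\beta_2\mu$ on $X$, where $\beta=\beta_1+\beta_2>0$.
- We are given a prox-function, that is, a continuous $\psi:X\to[0,\infty)$ that is $1$-strongly convex in $\|\cdot\|$ and vanishes at some $x_0\in X$. We are also given $\Lambda>0$ with $\psi(x^*)\le\Lambda$.

An *oracle call* at $(x,\mu)$ returns the values and gradients of $f$ and $g_\mu$ at $x$. The functions $h$ and $\psi$ are known explicitly.

**Definition 3.1.** *A seminorm $p$ is admissible with constants $(\alpha,K,L_f)$, where $\alpha>0$ and $K,L_f\ge0$, if on $X$ the function $f$ is $L_f$-smooth in $p$ and every $g_\mu$ is $(K+\alpha/\mu)$-smooth in $p$.*

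The hypotheses of [4] make $\|\cdot\|$ admissible. A given problem usually has many other admissible seminorms.

After a translation we may replace $\mathbb E$ by the affine hull of $X$ and restrict all gradients to it. This does not increase widths, so we assume that $X$ has nonempty interior. The set $Z=\{x\in X:\psi(x)\le\Lambda\}$ is compact and convex and contains $x^*$. We first build a method for

$$(C)\qquad D^*=\min\{D(x)\equiv F(x)+h(x):\ x\in Z\},$$

where $F$ is convex and continuously differentiable on $X$.

### 3.1. Centers.

Fix an integer $k\ge1$. A *state* consists of a nonempty compact convex set $S\subseteq Z$ and functionals $v_1,\dots,v_J\in\mathbb E^*$, $J\ge0$. It defines the norm

$$\|x\|_J=\Big(\frac k\Lambda\|x\|^2+\sum_{j=1}^J\langle v_j,x\rangle^2\Big)^{1/2},$$

with dual norm $\|\cdot\|_J^*$. For $\eta\in\mathbb R^J$ let

$$\Phi_\eta(s)=\frac k\Lambda\psi(s)+\frac12\sum_{j=1}^J(\eta_j-\langle v_j,s\rangle)^2,\qquad V(\eta)=\min_{s\in S}\Phi_\eta(s).$$

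The minimizer $s(\eta)$ is unique and depends continuously on $\eta$. The *mass* and the *center* of the state are

$$W=(2\pi)^{-J/2}\int_{\mathbb R^J}e^{-V(\eta)}\,d\eta,\qquad z=\mathbf E\,s(\eta)\in S,$$

where $\eta$ has density proportional to $e^{-V}$. For $J=0$ this means that $W=e^{-V}$ and that $z$ minimizes $\psi$ over $S$.

**Lemma 3.1.** *There is an absolute constant $c_0\in(0,1)$ with the following properties.*

(a) *Every state has $W\ge e^{-k}$. Shrinking $S$ does not increase $W$.*

(b) *Appending a functional $v$ with $\|v\|_J^*=2$ multiplies $W$ by at most $\sqrt5$.*

(c) *Replacing $S$ by a nonempty closed convex subset whose $\|\cdot\|_J$-distance from $z$ exceeds $4$ multiplies $W$ by at most $1-c_0$.*

*Proof.* See Appendix A. □

### 3.2. The method.

The basic routine receives a point $y\in Z$ with $D(y)-D^*\le\Delta$ and tries to reduce this gap.

**Trial$(y,\Delta,k)$.** Set $\ell=D(y)-\Delta/2$, $\theta=1/k$, $S=Z$, and $J=0$. Repeat the following steps.

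1. Let $z$ be the center of the current state. Call the oracle at $x=(1-\theta)y+\theta z$ and replace $S$ by
$$\{s\in S:\ F(x)+\langle\nabla F(x),s-x\rangle+h(s)\le\ell\}.$$
If this set is empty, return the input point.
2. Let $s\in S$ be nearest to $z$ in $\|\cdot\|_J$. If $\|s-z\|_J>4$, go back to step 1 (a *cut*).
3. Call the oracle at $y^+=(1-\theta)y+\theta s$, and put $d=\nabla F(y^+)-\nabla F(x)$.
   - If $\langle d,s-z\rangle\le\Delta/8$, replace $y$ by $y^+$ (a *descent*). After $2k$ descents, return $y$.
   - Otherwise append $v_{J+1}=2d/\|d\|_J^*$ and increase $J$ by one (a *dilation*). After $k$ dilations, declare failure.

All queries lie in $Z$.

**Lemma 3.2.** *Let $y\in Z$, $\Delta>0$, and $D(y)-D^*\le\Delta$.*

(a) *Trial$(y,\Delta,k)$ makes at most $Ck$ oracle calls.*

(b) *If it returns a point $y'$, then $D(y')-D^*\le3\Delta/4$.*

(c) *If it fails, then $128\Lambda\,w_k(p)^2\ge k^2\Delta$ for every seminorm $p$ in which $F$ is $1$-smooth on $X$.*

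*Proof.* (a) Initially $W=1$. After $t$ cuts, Lemma 3.1 gives $e^{-k}\le5^{k/2}(1-c_0)^t$, so $t\le2k/c_0$. There are at most $3k+1$ other iterations, and each iteration makes at most two calls.

(b) By convexity of $F$, step 1 never removes a point with $D(s)\le\ell$. So if $S$ becomes empty, then $D^*>\ell$ and the input point has gap less than $\Delta/2$.

At a descent we have $y^+-x=\theta(s-z)$. Convexity of $F$ and $h$, together with $s\in S$, gives

$$\begin{aligned}D(y^+)&\le F(x)+\langle\nabla F(x),y^+-x\rangle+h(y^+)+\langle d,y^+-x\rangle\\&\le(1-\theta)D(y)+\theta(\ell+\Delta/8).\end{aligned}$$

The quantity $D(y)-\ell-\Delta/8$ starts at $3\Delta/8$. After $2k$ descents it is at most $3e^{-2}\Delta/8<\Delta/8$. Thus $D$ has dropped by at least $\Delta/4$.

(c) Consider a dilation and put $\zeta=\langle d,s-z\rangle>\Delta/8$. Since $\|s-z\|_J\le4$, we have $\|d\|_J^*\ge\zeta/4$. Lemma 2.2 gives $\langle d,e\rangle^2\le\theta\zeta\,p(e)^2$ for every $e$. Therefore

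$$\langle v_{J+1},e\rangle^2\le\frac{64\,\theta}{\zeta}\,p(e)^2\le\frac{512}{k\Delta}\,p(e)^2.$$

It follows that $u_j=\sqrt{k\Delta/512}\;v_j$ belongs to $U_p$ for $j=1,\dots,k$. Since $\|v_j\|_{j-1}^*=2$, there is $x_j$ with $\|x_j\|=1$ and $\langle v_j,x_j\rangle^2=4\|x_j\|_{j-1}^2$. Multiplying by $k\Delta/512$, we get

$$\langle u_j,x_j\rangle^2=\frac{k^2\Delta}{128\Lambda}+4\sum_{i<j}\langle u_i,x_j\rangle^2.$$

Comparison with (2.1) proves the claim. □

**Method $\mathcal M(\delta)$.**

1. Call the oracle at $x_0$. Let $y$ minimize $\langle\nabla F(x_0),\cdot\rangle+h$ over $Z$. Call the oracle at $y$ and set $\Delta=F(y)-F(x_0)-\langle\nabla F(x_0),y-x_0\rangle$.
2. While $\Delta>\delta$, perform a *stage*: run Trial$(y,\Delta,k)$ for $k=1,2,4,\dots$ until a point is returned, then replace $y$ by that point and $\Delta$ by $3\Delta/4$.
3. Output $y$.

**Proposition 3.1.** *Let $\delta>0$, and let $p$ be any seminorm in which $F$ is $1$-smooth on $X$. Then $\mathcal M(\delta)$ stops after at most $C\,T_p(\sqrt{\Lambda/\delta})$ calls, and its output satisfies $D(y)-D^*\le\delta$.*

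*Proof.* In step 1, $D(y)-\Delta$ is the minimum over $Z$ of a minorant of $D$, so $D(y)-D^*\le\Delta$. By Lemma 3.2(b), every stage preserves this inequality. Integrating the inequality of Definition 2.1 bounds the initial gap:

$$\Delta\le\tfrac12p(y-x_0)^2\le\tfrac12w_1^2\|y-x_0\|^2\le w_1^2\psi(y)\le w_1^2\Lambda.$$

Consider a stage with parameter $\Delta$, and put $b_\Delta=\sqrt{\Lambda/\Delta}$ and $n=n_p(b_\Delta)$. If $k\ge12n$, then $b_\Delta w_k\le n\le k/12$. Hence $128\Lambda w_k^2<k^2\Delta$, and the trial cannot fail. By Lemma 3.2(a), the stage costs at most $C\,n_p(b_\Delta)$ calls.

Let $b=\sqrt{\Lambda/\delta}$. Every stage has $1/w_1\le b_\Delta<b$, so $b_\Delta\in(2^{-i-1}b,2^{-i}b]$ for some $i\ge0$ with $2^i\le bw_1$. Since $(4/3)^5>4$, at most five stages share the same $i$. Summing over $i$ completes the proof. □

### 3.3. The main result.

**Theorem 3.1.** *Under the assumptions on $(G)$ above, let $\varepsilon>0$ and $\mu=\varepsilon/(2\beta)$, and apply $\mathcal M(\varepsilon/2)$ to $F=f+g_\mu$. Let $p$ be any admissible seminorm, with constants $(\alpha,K,L_f)$, and define $B$ by (1.1). Then the method outputs a point $y$ with $H(y)-H^*\le\varepsilon$ after*

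$$N\le C\,T_p(B)$$

*oracle calls. In particular:*

(a) *$N\le C\,n_p(B)\log(2+Bw_1(p))$.*

(b) *If $w_k(p)\le ak^{-\gamma}$ for all $k$, with $\gamma\ge0$, then*

$$N\le C+C(1+\gamma)\left(\frac{2a\sqrt{\alpha\beta\Lambda}}{\varepsilon}+a\sqrt{\frac{(L_f+K)\Lambda}{\varepsilon}}\right)^{1/(1+\gamma)}.$$

(c) *If $p=\|\cdot\|$, then $N\le C(1+B)$.*

*Proof.* The function $F$ is $1$-smooth in $\sqrt L\,p$, where $L=L_f+K+2\alpha\beta/\varepsilon$. Moreover,

$$\frac{2L\Lambda}{\varepsilon}=\frac{4\alpha\beta\Lambda}{\varepsilon^2}+\frac{2(L_f+K)\Lambda}{\varepsilon}\le4B^2.$$

Proposition 3.1 and Lemma 2.1(a) give $N\le C\,T_p(2B)\le3C\,T_p(B)$. Since $x^*\in Z$,

$$H(y)\le D(y)+\beta_1\mu\le D(x^*)+\frac\varepsilon2+\beta_1\mu\le H^*+\frac\varepsilon2+\beta\mu=H^*+\varepsilon.$$

Parts (a) and (b) follow from Lemma 2.1. Part (c) is the case $a=1$, $\gamma=0$ of (b). □

*Remark 3.1.* The run does not depend on $p$, $\alpha$, $K$, or $L_f$. Its length is therefore bounded by the infimum of these estimates over all admissible seminorms and constants.

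*Remark 3.2.* As in [4, Definition 3.1], the computations within an iteration are not restricted. Ours involve convex programs in $h$ and $\psi$, and an average with respect to a log-concave density in fewer than $k$ variables. We make no claim about arithmetic cost, and the constant $C$ is not optimized.

## 4. Estimating the widths.

In this section and the next, $\mathbb E$ is Euclidean and $\|\cdot\|=|\cdot|$. Enlarging $\|\cdot\|$ can only decrease the widths, so the upper estimates below also bound the widths for norms such as the $l_1$ norm.

### 4.1. A determinant bound.

Suppose that (2.1) holds with $\rho=w_k>0$, and put $M_j=\rho^2I+4\sum_{i\le j}u_iu_i^T$. Then $\langle u_j,x_j\rangle^2\ge x_j^TM_{j-1}x_j$, so $u_j^TM_{j-1}^{-1}u_j\ge1$ and $\det M_j\ge5\det M_{j-1}$. This familiar potential argument yields

$$5^k\le\det(I+4\rho^{-2}\Gamma),\qquad\Gamma=\sum_{i=1}^ku_iu_i^T. \tag{4.1}$$

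**Lemma 4.1.** (a) *Let $p(x)=|Ax|$, where $\sigma_j\le\max\{\tau,aj^{-\gamma}\}$ for all $j$ and $\gamma>0$. Then*

$$w_k\le\max\{2\tau,\ 2a(4\gamma/k)^\gamma\}.$$

(b) *Let $p$ be any seminorm. If every element of $U_p$ is within distance $\tau$ of a subspace $Y$ of dimension $r\ge1$, then*

$$w_k\le\max\{4\tau,\ 2w_1e^{-k/(6r)}\}.$$

*Proof.* (a) Assume $\rho=w_k>2\tau$. Each $u_i$ is the image under $A^T$ of a vector of norm at most one. Hence, in a basis of right singular vectors, $\Gamma$ has diagonal entries $\sigma_j^2t_j$ with $t_j\ge0$ and $\sum_jt_j\le k$. Apply Hadamard's inequality to (4.1), and use

$$1+4\rho^{-2}\sigma_j^2t_j\le\max\{1,4\rho^{-2}\sigma_j^2\}\,e^{t_j}.$$

This gives $k(\log5-1)\le2\sum_j\log_+(2\sigma_j/\rho)$. The terms with $\sigma_j\le\tau$ vanish. With $m=(2a/\rho)^{1/\gamma}$ we obtain

$$\frac k4\le\gamma\sum_{j\ge1}\log_+\frac mj\le\gamma\int_0^m\log\frac mt\,dt=\gamma m,$$

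which is the claim.

(b) Assume $\rho=w_k>4\tau$. By Fischer's inequality, the determinant in (4.1) is at most the product of the determinants of its diagonal blocks on $Y$ and $Y^\perp$. Since $|u_i|\le w_1$ and $\rho\le w_1$, the first is at most

$$\Big(1+\frac{4kw_1^2}{r\rho^2}\Big)^r\le\Big(\frac{2w_1}\rho\Big)^{2r}e^k.$$

The second is at most $\exp(4k\tau^2/\rho^2)\le e^{k/4}$. Now use $\log5-5/4>1/3$. □

### 4.2. Examples.

Both examples use the method of Theorem 3.1 unchanged. We apply Proposition 3.1 directly, which allows the different sources of curvature to have different shapes.

*Example 4.1* (composition with a linear map). Let $g(x)=\varphi(Ax)$ and $g_\mu(x)=\varphi_\mu(Ax)$, where $\varphi$ is $(\alpha,\beta,0)$-smoothable in the Euclidean norm. Let $\nabla f$ be $L_f$-Lipschitz in the Euclidean norm. The bound of [4] has order

$$\sqrt{L_f\Lambda/\varepsilon}+\sigma_1\sqrt{\alpha\beta\Lambda}/\varepsilon.$$

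Suppose that $\sigma_j\le aj^{-\gamma}$ with $\gamma>0$. The function $f+g_\mu$ is $1$-smooth in the quadratic seminorm $(L_f|x|^2+\alpha|Ax|^2/\mu)^{1/2}$. The $j$th singular value associated with this seminorm is at most $2\max\{\sqrt{L_f},\sqrt{\alpha/\mu}\,aj^{-\gamma}\}$. Lemmas 4.1(a) and 2.1(b) give

$$N\le C_\gamma\left[1+\sqrt{\frac{L_f\Lambda}{\varepsilon}}+\Big(\frac{a\sqrt{\alpha\beta\Lambda}}{\varepsilon}\Big)^{1/(1+\gamma)}\right],$$

where $C_\gamma$ depends only on $\gamma$. Every matrix satisfies $\sigma_j\le\|A\|_Fj^{-1/2}$, so the last term can always be taken to be

$$\big(\|A\|_F\sqrt{\alpha\beta\Lambda}/\varepsilon\big)^{2/3}.$$

This covers the $l_1$–$l_1$ fitting problem of [4, section 5], where $\alpha=1$ and $\beta$ is half the number of rows of $A$. The method never accesses $A$ or $\varphi$ separately.

*Example 4.2* (maximum of convex functions). Let $f=0$ and $g=\max_{i\le m}f_i$, $m\ge2$, on a compact set $X$. Assume that the $f_i$ are convex, with $K$-Lipschitz gradients of norm at most $M$. For $g_\mu=\mu\log\sum_ie^{f_i/\mu}$, the constants in [4, Proposition 4.1] are $(M^2,\log m,K)$, and (1.1) becomes

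$$B_0=2M\sqrt{\Lambda\log m}/\varepsilon+\sqrt{K\Lambda/\varepsilon}.$$

Put $p(e)=\max\{|\langle\nabla f_i(x),e\rangle|:\ i\le m,\ x\in X\}$. Along a segment in $X$ with direction $e$, the second derivative of $g_\mu$ is almost everywhere a weighted mean of the second derivatives of the $f_i$, plus $1/\mu$ times a weighted variance of their first derivatives. Thus $g_\mu$ is $1$-smooth in $\tilde p(e)=(K|e|^2+p(e)^2/\mu)^{1/2}$.

Suppose that all the gradients $\nabla f_i(x)$ lie within distance $\tau$ of some unknown subspace of dimension $r\ge1$. Since $\tilde p\le\sqrt K|\cdot|+p/\sqrt\mu$, the set $U_{\tilde p}$ lies within $\sqrt K+\tau/\sqrt\mu$ of that subspace. By Lemma 4.1(b),

$$n_{\tilde p}(b)\le C\big[(\sqrt K+\tau/\sqrt\mu)\,b+r\log(2+b\,w_1(\tilde p))\big].$$

Summing as in Definition 2.2 gives

$$N\le C\left[\frac{\tau\sqrt{\Lambda\log m}}{\varepsilon}+\sqrt{\frac{K\Lambda}{\varepsilon}}+r\log^2(2+B_0)\right].$$

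This holds for all such pairs $(r,\tau)$ at once, and $M$ now appears only inside the logarithm.

## 5. Does it help to know the seminorm?

Fix a seminorm $p$ and constants $\alpha,\beta,R>0$ and $K,L_f\ge0$. Let $\mathcal C$ be the class of problems $(G)$ with approximation constant $\beta$ in which $h$ is the indicator of $\{|x|\le R\}$ and $p$ is admissible with constants $(\alpha,K,L_f)$. We take $\psi=|\cdot|^2/2$ and $\Lambda=R^2/2$. A competing method may know all these data and may call the oracle at any $x\in\mathbb E$ and any $\mu>0$.

**Lemma 5.1.** *Let $u_1,\dots,u_m\in\mathbb E$, $\sigma>0$, and $\nu\ge2$ satisfy*

$$\Big|\sum_it_iu_i\Big|\ge\sigma|t|\quad(t\in\mathbb R^m),\qquad\sqrt{\nu-1}\,\big\|(\langle u_i,x\rangle)_{i\le m}\big\|_\nu\le p(x)\quad(x\in\mathbb E).$$

*If a deterministic method finds an $\varepsilon$-optimal solution of every problem in $\mathcal C$ with at most $m-1$ calls, then $B\sigma\le4m$.*

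*Proof.* See Appendix B. □

We also use the restricted invertibility theorem of Spielman and Srivastava [21], in the following form. If $y_1,\dots,y_k\in\mathbb R^r$ satisfy $\sum_iy_iy_i^T=I$, then some $\lfloor r/4\rfloor$ of them satisfy $|\sum_it_iy_i|^2\ge r|t|^2/(4k)$ for all coefficient vectors $t$.

**Theorem 5.1.** *Suppose that a deterministic method finds an $\varepsilon$-optimal solution of every problem in $\mathcal C$ with at most $N$ calls.*

(a) *Whatever the seminorm $p$,*

$$N+1\ge\frac{c\,n_p(B)}{\log(2+Bw_1(p))}.$$

(b) *Let $p(x)=|Ax|$, with $\sigma_j\ge aj^{-\gamma}$ for $j\le\dim\mathbb E$, where $a>0$ and $\gamma\ge0$. If $\dim\mathbb E\ge(aB)^{1/(1+\gamma)}$, then $N+1\ge(aB/4)^{1/(1+\gamma)}$.*

*Proof.* Put $m=N+1$.

(a) Let $k=n_p(B)-1$ and $\mathcal L=\log(2+Bw_1)$. If $m>k$ there is nothing to prove, so assume $1\le m\le k$. Then $k\ge n_p(B)/2$. By minimality of $n_p(B)$ we have $\rho=w_k>k/B$. In particular $k<Bw_1$, so $\mathcal L>1$ and $1+\log m\le2\mathcal L$.

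Take $u_1,\dots,u_k$ and $\Gamma$ as in (4.1). The matrix $\Gamma$ has at most $k$ nonzero eigenvalues, each at most $kw_1^2$. Let $r$ be the number of eigenvalues that are at least $\rho^2/4$. Then (4.1) gives

$$k\log5\le k\log2+r\log(1+4B^2w_1^2)\le k\log2+3r\mathcal L,$$

so $r\ge k/(4\mathcal L)$. If $m>r/4$, we are done.

Otherwise let $P$ be the orthogonal projection onto the span of the corresponding $r$ eigenvectors. On this span, apply restricted invertibility to $y_i=\Gamma^{-1/2}Pu_i$. Since $|\Gamma^{-1/2}Pu|\le2|u|/\rho$, we find $m$ of the $u_i$ for which

$$\Big|\sum_it_iu_i\Big|\ge\frac\rho4\sqrt{\frac rk}\,|t|\ge\frac{\rho}{8\sqrt{\mathcal L}}\,|t|.$$

Take $\nu=2+\log m$, so that $\|\cdot\|_\nu\le e\|\cdot\|_\infty$ on $\mathbb R^m$. After division by $e\sqrt{2\mathcal L}$, these vectors satisfy the hypotheses of Lemma 5.1 with $\sigma=c\rho/\mathcal L$. Hence $4m\ge cB\rho/\mathcal L\ge ck/\mathcal L$.

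(b) If $m>\dim\mathbb E$, the claim is immediate. Otherwise apply Lemma 5.1 with $\nu=2$ to the first $m$ right singular vectors of $A$, each multiplied by $\sigma_m$. This gives $aBm^{-\gamma}\le4m$. □

On a Euclidean ball, then, knowing the seminorm helps very little. By Theorems 3.1(a) and 5.1(a), it saves a deterministic method at most a factor $C\log^2(2+Bw_1)$ in the worst case. If $p(x)=|Ax|$ has singular values of order $j^{-\gamma}$ and the dimension is large enough, Theorems 3.1(b) and 5.1(b), with Lemma 4.1(a), show that it saves only a constant factor. We do not know whether the logarithmic gap can be closed for every seminorm.

## Appendix A. Proof of Lemma 3.1.

We use two standard facts, both of which can be found in [5]. Marginals of log-concave functions are log-concave (Prékopa). A real random variable $\chi$ with a log-concave density satisfies $\mathbf E\chi^2\le C(\mathbf E|\chi|)^2$ (Borell).

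(a) For any fixed $s\in S$ we have $V(\eta)\le k+\frac12\sum_j(\eta_j-\langle v_j,s\rangle)^2$. Integration gives $W\ge e^{-k}$. Shrinking $S$ can only increase $V$.

(b) The function $\Phi_\eta$ is $1$-strongly convex in $\|\cdot\|_J$, so

$$\Phi_\eta(s)\ge V(\eta)+\tfrac12\|s-s(\eta)\|_J^2\quad\text{for all }s\in S. \tag{A.1}$$

For $v\in\mathbb E^*$ define the jointly convex function

$$V_v(\eta,t)=\min_{s\in S}\big\{\Phi_\eta(s)+\tfrac12(t-\langle v,s\rangle)^2\big\}.$$

We claim that

$$\frac{(t-\langle v,s(\eta)\rangle)^2}{2\,(1+(\|v\|_J^*)^2)}\le V_v(\eta,t)-V(\eta)\le\frac{(t-\langle v,s(\eta)\rangle)^2}{2}. \tag{A.2}$$

The right inequality follows by taking $s=s(\eta)$. For the left one, apply the Cauchy–Schwarz inequality to

$$|t-\langle v,s(\eta)\rangle|\le|t-\langle v,s\rangle|+\|v\|_J^*\,\|s-s(\eta)\|_J$$

and use (A.1). Appending $v$ replaces $V$ by $V_v$. If $\|v\|_J^*=2$, then (A.2) gives

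$$(2\pi)^{-1/2}\int e^{-V_v(\eta,t)}\,dt\le\sqrt5\,e^{-V(\eta)},$$

which proves (b).

(c) Let $S^+$ be the subset, and let $V^+$ and $W^+$ be the corresponding quantities. By separation, there is $v$ with $\|v\|_J^*=1$ and $\langle v,s-z\rangle\le-4$ on $S^+$. The bounded random variable $\xi=\langle v,s(\eta)-z\rangle$ has mean zero. If $\xi\ge-2$, then $\|s-s(\eta)\|_J\ge2$ for all $s\in S^+$, and (A.1) gives $V^+(\eta)\ge V(\eta)+2$. Therefore

$$W^+/W\le1-(1-e^{-2})\Pr(\xi\ge-2).$$

It remains to bound this probability from below. The function

$$\phi(t)=\int e^{-V_v(\eta,\,t+\langle v,z\rangle)}\,d\eta\Big/\int e^{-V(\eta)}\,d\eta$$

is log-concave, and (A.2) gives

$$\mathbf E\,e^{-(t-\xi)^2/2}\le\phi(t)\le\mathbf E\,e^{-(t-\xi)^2/4}.$$

In particular $\sqrt{2\pi}\le\int\phi\le2\sqrt\pi$. Let $\chi$ have density proportional to $\phi$. Integrating the two bounds against $t^2$ and $|t|$, respectively, yields

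$$\mathbf E\chi^2\ge\mathbf E\xi^2/\sqrt2,\qquad\mathbf E|\chi|\le\sqrt2\,\mathbf E|\xi|+2.$$

With $m=\mathbf E|\xi|$, Borell's inequality now gives $\mathbf E\xi^2\le C(1+m)^2$.

The positive and negative parts of $\xi$ both have mean $m/2$. If $m\le2$, Markov's inequality gives $\Pr(\xi<-2)\le1/2$. If $m>2$, the Cauchy–Schwarz inequality gives $\Pr(\xi>0)\ge(m/2)^2/\mathbf E\xi^2\ge c$. In both cases $\Pr(\xi\ge-2)$ is at least a positive absolute constant. □

## Appendix B. Proof of Lemma 5.1.

We adapt the resisting oracle of Guzmán and Nemirovski [8]. The offsets are made proportional to $\mu$, so that a single function $g$ resists queries at all smoothing parameters.

Let $x^1,\dots,x^{m-1}$ be the query points, padded if necessary, and let $x^m$ be the output. On receiving $x^t$, choose an unused index $i$ that maximizes $|\langle u_i,x^t\rangle|$. Set $a_t=\pm u_i$, with the sign chosen so that $\langle a_t,x^t\rangle\ge0$. However the process continues,

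$$\langle a_j,x^t\rangle\le\langle a_t,x^t\rangle\quad\text{for }j>t. \tag{B.1}$$

Let $q=\nu/(\nu-1)\in(1,2]$. For $M,\lambda>0$ define

$$G_{M,\lambda}(x)=\max_\pi\Big\{\sum_{j=1}^m\pi_j\big(M\langle a_j,x\rangle-(j-1)\lambda M^2\big)-\frac{\lambda M^2}{2}\|\pi\|_q^2\Big\},$$

where $\pi$ ranges over the unit simplex. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ [2], and $q-1=1/(\nu-1)$. By the duality between strong convexity and smoothness [4, Lemma 4.1] and the second hypothesis of the lemma, $G_{M,\lambda}$ is convex and $(1/\lambda)$-smooth in $p$ on $\mathbb E$. Also,

$$M\max_j\langle a_j,x\rangle-m\lambda M^2\le G_{M,\lambda}(x)\le M\max_j\langle a_j,x\rangle. \tag{B.2}$$

We claim that at $x=x^t$ the maximizer has $\pi_j=0$ for all $j>t$. On the simplex, the $j$th partial derivative of $\frac12\|\pi\|_q^2$ is $\|\pi\|_q^{2-q}\pi_j^{q-1}$. It lies in $[0,1]$ and is positive when $\pi_j>0$. By (B.1), the linear coefficient of $\pi_t$ exceeds that of $\pi_j$ by at least $\lambda M^2$. So if $\pi_j>0$, moving a little weight from $j$ to $t$ would increase the objective. This proves the claim.

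Consequently, for every $\lambda$, the value and gradient of $G_{M,\lambda}$ at $x^t$ depend only on $a_1,\dots,a_t$. The oracle can therefore answer each query consistently with the final function.

By the first hypothesis, the map $x\mapsto(\langle a_j,x\rangle)_{j\le m}$ is onto $\mathbb R^m$ and its $m$ singular values are at least $\sigma$. Hence there is $\bar x$ with $|\bar x|\le R$ and $\langle a_j,\bar x\rangle=-\sigma R/\sqrt m$ for all $j$. We now run the construction twice.

First take $M=\sqrt{\alpha\beta/m}$, $f=0$, $g=M\max_j\langle a_j,\cdot\rangle$, and $g_\mu=G_{M,\mu/\alpha}$. By (B.2), $g-\beta\mu\le g_\mu\le g$, so this problem is in $\mathcal C$. Since $g(x^m)\ge0$,

$$\varepsilon\ge g(x^m)-g(\bar x)\ge\sqrt{\alpha\beta}\,\sigma R/m. \tag{B.3}$$

Next let $L=\max\{L_f,K\}$. If $L>0$, put $M=L\sigma R/(2m^{3/2})$ and $G=G_{M,1/L}$. Take $f=G$ and $g=g_\mu=0$ if $L=L_f$, and take $f=0$ and $g=g_\mu=G$ otherwise. This problem is also in $\mathcal C$, and (B.2) gives

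$$\varepsilon\ge G(x^m)-G(\bar x)\ge\frac{M\sigma R}{\sqrt m}-\frac{mM^2}{L}=\frac{L\sigma^2R^2}{4m^2}.$$

Thus $\varepsilon\ge(L_f+K)\sigma^2R^2/(8m^2)$, which holds trivially when $L=0$. Combining this with (B.3) and $\Lambda=R^2/2$, we obtain $B\sigma\le(\sqrt2+2)m\le4m$. □
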